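# Sharp rates of strong convergence for a relaxed extragradient method in terms of its implicit curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Wong proved, without a rate, that a relaxed extragradient method converges strongly to a common solution of variational inequalities and a fixed point problem. We bound its error in terms of the error of the associated implicit (Browder) curve. A first estimate covers all their parameters and every contraction constant $\rho<1$. A second estimate, for constant inner weights and nonincreasing viscosity weights $\alpha_n$, yields optimal exponents. In that setting, let the Mann weights stay away from $1$ and let $\alpha_n=c/n$ with $c$ large enough. If the curve has error $O(a^\theta)$, $0<\theta\le1$, then the iterates have error $O(n^{-3\theta/4})$. Conversely, if the iterates have error $O(n^{-\kappa})$, $0<\kappa\le1$, then the curve has error $O(a^{2\kappa/3})$. Infinite-dimensional examples show that neither $3/4$ nor $2/3$ can be increased, even for Halpern's iteration. We also find the exact exponent in the first implication for $\alpha_n=cn^{-p}$, $0<p<1$.

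## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. For $A:C\to H$, we write $\mathrm{VI}(A,C)$ for the set of $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Ceng, Wang and Yao [4] studied the system
$$
\langle\mu_1B_1y^*+x^*-y^*,x-x^*\rangle\ge0,\qquad \langle\mu_2B_2x^*+y^*-x^*,x-y^*\rangle\ge0\qquad\forall x\in C. \tag{1.1}
$$
They showed that $(x^*,y^*)\in C\times C$ solves it exactly when $y^*=P_C(x^*-\mu_2B_2x^*)$ and $x^*$ is a fixed point of
$$G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).$$

The following hypothesis is in force throughout.

**(H)** For $1\le i\le m$, $A_i:C\to H$ is $\hat\alpha_i$-inverse strongly monotone and $\lambda_i\in(0,2\hat\alpha_i)$. For $j=1,2$, $B_j:C\to H$ is $\hat\beta_j$-inverse strongly monotone and $\mu_j\in(0,2\hat\beta_j)$. The mapping $S:C\to C$ is a $k$-strict pseudocontraction, and $Q:C\to C$ is a $\rho$-contraction with $\rho\in[0,1)$. Finally,
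$$\Omega:=\bigcap_{i=1}^m\mathrm{VI}(A_i,C)\cap\mathrm{Fix}(S)\cap\mathrm{Fix}(G)\ne\emptyset .$$

Let $\bar x$ be the fixed point of $P_\Omega Q$, and put
$$\nu=1-\rho,\qquad v=Q\bar x-\bar x,\qquad T_i=P_C(I-\lambda_iA_i),\qquad S_\gamma=\gamma I+(1-\gamma)S.$$
The method of Ceng and Wong [5] starts from $x_1\in C$ and reads
$$
\begin{cases}
z_n=Gx_n,\\
y_n=\alpha_nQx_n+(1-\alpha_n)\sum_{i=1}^m\eta_n^iT_iz_n,\\
x_{n+1}=\beta_nx_n+(1-\beta_n)S_{\gamma_n}y_n .
\end{cases}\tag{1.2}
$$
Here $\alpha_n\in(0,1)$, $\beta_n\in[0,1)$, $\gamma_n\in[k,1)$, and $\eta_n=(\eta_n^i)$ is a vector of positive weights with sum $1$.

**Theorem 1.1** (see [5, Theorem 3.1]). *Assume that $\rho<1/2$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n>0$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Assume also that each $\eta_n^i$ has a limit in $(0,1)$, $\sup\gamma_n<1$ and $\gamma_{n+1}-\gamma_n\to0$. Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $\bar x$.*

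The method has an implicit counterpart. Fix positive weights $\eta=(\eta^i)$ with sum $1$ and a number $\gamma\in[k,1)$, and let $U=\sum_i\eta^iT_iG$. For $a\in(0,1)$, the contraction principle gives a unique solution of
$$
y(a)=aQx(a)+(1-a)Ux(a),\qquad x(a)=S_\gamma y(a). \tag{1.3}
$$
This curve converges to $\bar x$ as $a\to0$, by the following theorem of Browder [3], Moudafi [15] and Xu [20].

**Theorem 1.2** (see [20]). *Let $T:C\to C$ be nonexpansive with a fixed point, and let $f:C\to C$ be a contraction. As $a\to0$, the solution of $y=af(y)+(1-a)Ty$ converges strongly to the fixed point of $P_{\mathrm{Fix}(T)}f$.*

We measure the convergence of the curve by
$$
\delta(a)=\sup_{0<b\le a}\|y(b)-\bar x\|,\qquad \sigma(a)=\sup_{0<b\le a}\langle v,y(b)-\bar x\rangle\le\|v\|\delta(a).
$$
For constant $Q$, the quantity $\delta$ is the bias of Lavrentiev regularization, whose decay is estimated under source conditions in, for example, [9]. No rate holds for all data, so it is natural to ask how fast (1.2) converges compared with its own curve.

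Qualitative extensions of results like Theorem 1.1, to all $\rho<1$ or to weaker control conditions, follow from established methods [14, 18, 20]. The quantitative literature is of several kinds.

- Sabach and Shtern [16] and Lieder [12] obtain $O(1/n)$ bounds for fixed point residuals. These do not by themselves bound $\|x_n-\bar x\|$.
- Proof mining gives rates of metastability, and converts rates for Browder-type sequences into rates for explicit schemes; see [7, 10, 11].
- Barros, Guigues, Behling and Santos [1] obtain rates for Halpern-type best approximation methods under Hölder error bounds.
- The closest approach is to track the curve, as in Halpern [8] and Lions [13]; see [6] for a recent account. If $\alpha_n=cn^{-p}$ and $\delta(a)=O(a^\theta)$, tracking gives the exponent $\min\{p\theta,1-p\}$. It gives nothing for the harmonic weights of Wittmann [19].

To our knowledge, the optimal relation between the two rates has not been determined, even for Halpern's iteration. We improve Theorem 1.1 as follows.

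(i) For all the parameters of Theorem 1.1, and for all $\rho<1$, we prove an explicit error bound which implies that theorem. We do not claim that this first bound is sharp.

(ii) For constant $\eta_n,\gamma_n$ and nonincreasing $\alpha_n$, we prove a finer bound. Suppose that $\sup\beta_n<1$, $\alpha_n=cn^{-p}$ with $0<p\le1$ (and $c$ large enough if $p=1$), and $\delta(a)=O(a^\theta)$ with $0<\theta\le1$. Then the iterates converge with exponent
$$\min\{p\theta,\ (3p\theta+1-p)/4\},$$
and this exponent is optimal. It exceeds the tracking exponent whenever $p>1/(1+\theta)$.

(iii) In the same setting with $p=1$, we prove a converse with the optimal factor $2/3$. So, for $c$ large enough, the method has a power rate if and only if its curve has one.

(iv) The loss of a quarter of the exponent at $p=1$ comes from resonance with the steadily changing weights. Weights of order $1/n$ that are constant on dyadic blocks, again with a large enough constant, lose nothing.

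The proof of (i) tests the iterates against the curve, an idea of Shioji and Takahashi [17]. The positive statement in (iv) is also accessible by the elementary continuation argument. The main new ingredients are a comparison with a polygon inscribed in the curve, with an optimized number of vertices, and the extremal examples. The comparison uses an inequality of the type introduced by Zarantonello [21].

## 2. Preliminaries

A mapping $A$ is $\hat\alpha$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\hat\alpha\|Ax-Ay\|^2$ for all $x,y$. A mapping $S$ is a $k$-strict pseudocontraction, $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2$$
for all $x,y$. We use the elementary relations
$$
\|\vartheta x+(1-\vartheta)y\|^2=\vartheta\|x\|^2+(1-\vartheta)\|y\|^2-\vartheta(1-\vartheta)\|x-y\|^2, \tag{2.1}
$$
$$
\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle . \tag{2.2}
$$

**Lemma 2.1** (see [2, Chapter 4] and [22]). *For $\gamma\in[k,1)$, $S_\gamma$ is nonexpansive and $\mathrm{Fix}(S_\gamma)=\mathrm{Fix}(S)$. The mappings $G,T_1,\dots,T_m$ are averaged, and $\mathrm{Fix}(T_i)=\mathrm{VI}(A_i,C)$. In particular, there is $c_1>0$, depending only on the ratios $\lambda_i/\hat\alpha_i$ and $\mu_j/\hat\beta_j$, such that each of these mappings $V$ is nonexpansive and satisfies*
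$$\|Vx-q\|^2\le\|x-q\|^2-c_1\|x-Vx\|^2\qquad(x\in C,\ q\in\mathrm{Fix}(V)).$$

From now on we translate the origin so that $\bar x=0$. Then $Q0=v$, and $G$, $T_i$, $S_\gamma$ and $U$ all fix $0$. Put
$$T=US_\gamma,\qquad \tilde Q=QS_\gamma,\qquad r(x)^2=\|x-Gx\|^2+\sum_i\|Gx-T_iGx\|^2 .$$
For any positive weights $\eta$ with sum $1$, Lemma 2.1 and the triangle inequality give
$$
\|Ux\|^2\le\|x\|^2-c_1\big(\min_i\eta^i\big)r(x)^2,\qquad \|Ux-x\|\le2r(x). \tag{2.3}
$$

If $Ty=y$, then (2.3) forces $r(S_\gamma y)=0$, and hence $y=S_\gamma y\in\Omega$. Thus $\mathrm{Fix}(T)=\Omega$. Since $y(a)=a\tilde Qy(a)+(1-a)Ty(a)$, Theorem 1.2 shows that $\delta(a)\to0$ and $\sigma(a)\to0$ as $a\to0$.

**Lemma 2.2.** *Let $0<a<1$.*

(a) *We have $\|x(a)\|\le\|y(a)\|$, $\ \nu\|y(a)\|^2\le\langle v,y(a)\rangle$ and $a\|v\|\le2\|y(a)\|$. In particular, $\nu\delta(a)^2\le\sigma(a)$ and $\delta(a)\le\|v\|/\nu$.*

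(b) *If $0<a^-<a^+\le a$, then $\langle v,y(a^+)-y(a^-)\rangle\ge-4\delta(a)^2$.*

(c) *For every $y\in C$,*
$$\langle v,y\rangle\le\sigma(a)+\Big(2\delta(a)+\frac{\|y-Ty\|}{a}\Big)\big(\|y\|+\delta(a)\big).$$

*Proof.* The first inequality in (a) holds because $S_\gamma$ is nonexpansive. The other two follow from
$$y(a)-av=a(\tilde Qy(a)-v)+(1-a)Ty(a),$$
since the right side has norm at most $(1-\nu a)\|y(a)\|$.

Put $F=\tilde Q-I$ and $\hat a=a/(1-a)$. Then $(I-T)y(a)=\hat aFy(a)$ and $\|Fy-v\|\le2\|y\|$. Both $I-T$ and $-F$ are monotone.

For (b), write $y^\pm=y(a^\pm)$. Monotonicity gives
$$0\le\langle\hat a^+Fy^+-\hat a^-Fy^-,y^+-y^-\rangle\le(\hat a^+-\hat a^-)\langle Fy^+,y^+-y^-\rangle .$$
Replacing $Fy^+$ by $v$ changes the last inner product by at most $4\delta(a)^2$.

For (c), monotonicity of $I-T$ gives
$$\hat a\langle Fy(a),y-y(a)\rangle\le\|y-Ty\|\,\|y-y(a)\|.$$
Now use $\hat a\ge a$ and $\|Fy(a)-v\|\le2\delta(a)$. ∎

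**Lemma 2.3.** *Suppose that nonnegative numbers satisfy $e_{j+1}\le(\pi_je_j^2+b_j)^{1/2}+m_j$ and $\pi_j\le1$ for $n\le j<N$. Then*
$$e_N\le e_n+\sum_{j=n}^{N-1}m_j+\Big(\sum_{j=n}^{N-1}b_j\prod_{l=j+1}^{N-1}\pi_l\Big)^{1/2}.$$

*Proof.* Use induction and the inequality $(\pi(X+Y)^2+b)^{1/2}\le X+(\pi Y^2+b)^{1/2}$ for $X,Y\ge0$. ∎

The next lemma is also immediate by induction.

**Lemma 2.4.** *Let $E_n\ge0$ and $q\in[0,1)$. Suppose that for each large $N$ there is $n<N$ with $N^\kappa E_N\le q\,n^\kappa E_n+K$, where $K$ is a constant. Then $E_n=O(n^{-\kappa})$.*

## 3. Strong convergence theorem

Write $t_j=1-\beta_j$. For indices $n<N$, put
$$M=\sum_{j=n}^{N-1}t_j\alpha_j,\qquad \Theta=\sum_{j=n}^{N-1}t_j .$$

**Theorem 3.1.** *Assume* (H), *and let $\{x_n\},\{y_n\},\{z_n\}$ be generated by* (1.2).

(a) *Suppose that $\inf\beta_n>0$, $\inf_{n,i}\eta_n^i>0$ and $\sup\gamma_n<1$. There is $\Lambda\ge1$, depending only on these three bounds, $c_1$ and $\rho$, such that*
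$$
\|x_N-\bar x\|\le e^{-\nu M}\|x_n-\bar x\|+13\,\nu^{-3/2}\,\sigma\big(\Lambda\sqrt{\alpha^*}\big)^{1/2} \tag{3.1}
$$
*whenever $\alpha^*:=\max_{n\le j<N}\alpha_j<\Lambda^{-2}$. If moreover $\alpha_n\to0$ and $\sum t_n\alpha_n=\infty$, then all three sequences converge strongly to $\bar x$, and $(\bar x,P_C(\bar x-\mu_2B_2\bar x))$ solves* (1.1).

(b) *Suppose that $\eta_j\equiv\eta$, $\gamma_j\equiv\gamma$ and $\alpha_n\ge\dots\ge\alpha_{N-1}$. Put $d=(\alpha_n-\alpha_{N-1})\Theta$. Then*
$$
\|x_N-\bar x\|\le e^{-\nu M}\|x_n-\bar x\|+\Big(\frac{29}{\nu}+2\sqrt d\Big)\delta(\alpha_n)+5\,\delta(\alpha_n)^{1/2}\big(d\,\sigma(\alpha_n)\big)^{1/4}. \tag{3.2}
$$

(c) *Suppose that $\eta_j\equiv\eta$, $\gamma_j\equiv\gamma$ and $0<a\le\alpha_j\le a+h$ for $n\le j<N$. If $x_n,\dots,x_N$ and $y_n,\dots,y_{N-1}$ lie within distance $R$ of $\bar x$, then, with $K=2R+3\|v\|/\nu$,*
$$
\|y(a)-\bar x\|\le a\|v\|+2R+\frac{24R}{\nu a\Theta}+\Big(\frac{8KhR}{\nu a}\Big)^{1/2}. \tag{3.3}
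$$

*Proof.* Recall that $\bar x=0$. The proof has five steps.

**Step 1.** *It suffices to prove* (3.1) *and* (3.2) *when $x_n=0$.*

The map $x_j\mapsto x_{j+1}$ has Lipschitz constant at most $1-\nu t_j\alpha_j$. So $x_N$ lies within $e^{-\nu M}\|x_n\|$ of the $N$th term of the orbit restarted from $0$ at time $n$.

We also record that
$$
\|z_j\|\le\|x_j\|,\qquad\|y_j\|\le\|x_j\|+\alpha_j\|v\|. \tag{3.4}
$$

**Step 2.** *Assertion* (a) *holds.*

Fix $j$ with $\alpha_j\le1/2$. Write $x,y,\alpha,t$ for $x_j,y_j,\alpha_j,t_j$, and put $w=S_{\gamma_j}y$. By (2.2), convexity and (2.3),
$$\|y\|^2\le(1-\nu\alpha)\|x\|^2-\tfrac12c_1\big(\min_i\eta_j^i\big)r(x)^2+2\alpha\langle v,y\rangle .$$
Since $\|w\|\le\|y\|$, identity (2.1) gives, with a constant $c_2>0$,
$$\|x_{j+1}\|^2\le(1-\nu t\alpha)\|x\|^2+t\big[2\alpha\langle v,y\rangle-c_2(r(x)^2+\|x-w\|^2)\big].$$
Next,
$$\|y-x\|\le\alpha(\|v\|+2\|x\|)+2r(x),\qquad \|y-Sy\|\le\frac{\|y-x\|+\|x-w\|}{1-\gamma_j},$$
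and
$$\|y-Ty\|\le2\|y-x\|+2r(x)+\|y-Sy\|.$$
Hence there is $c_3\in(0,1]$, depending only on the quantities listed in (a), such that
$$
\|x_{j+1}\|^2\le(1-\nu t\alpha)\|x\|^2+t\big[2\alpha\langle v,y\rangle-c_3\|y-Ty\|^2+\alpha^2(\|v\|^2+\|x\|^2)\big]. \tag{3.5}
$$

Let $\Lambda^2=8/(\nu c_3)$, and suppose that $\alpha<\Lambda^{-2}$, so that $\alpha<\nu/8$. Put $b=\Lambda\sqrt\alpha$, $\delta=\delta(b)$ and $\sigma=\sigma(b)$. By (3.4) and Lemma 2.2(a),
$$D:=\|y\|+\delta\le\|x\|+3\delta,\qquad \alpha\|v\|^2\le4\delta^2 .$$
Apply Lemma 2.2(c) at $b$ and maximize over $\|y-Ty\|$. This gives
$$2\alpha\langle v,y\rangle-c_3\|y-Ty\|^2\le\alpha\Big[2\sigma+4\delta D+\frac{\nu D^2}{8}\Big].$$
Here
$$4\delta D\le\frac\nu4\|x\|^2+\Big(\frac{16}\nu+12\Big)\delta^2,\qquad \frac{\nu D^2}8\le\frac\nu4\|x\|^2+\frac94\delta^2 .$$
Substituting in (3.5) and using $\delta^2\le\sigma/\nu$, we obtain
$$\|x_{j+1}\|^2\le\Big(1-\frac{\nu t\alpha}4\Big)\|x_j\|^2+\frac{37}{\nu^2}\,t\alpha\,\sigma(\Lambda\sqrt\alpha).$$
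If $x_n=0$, induction gives $\|x_N\|^2\le148\,\nu^{-3}\sigma(\Lambda\sqrt{\alpha^*})$. This proves (3.1).

Under the additional conditions in (a), let first $N\to\infty$ and then $n\to\infty$ in (3.1). We get $x_n\to0$. The remaining claims follow from (3.4) and $\bar x\in\mathrm{Fix}(G)$.

**Step 3.** *A one-step comparison with a chord of the curve.*

Assume the hypotheses of (b), and now write $\delta=\delta(\alpha_n)$ and $\sigma=\sigma(\alpha_n)$. Let
$$\alpha_j=\vartheta a^++(1-\vartheta)a^-,\qquad 0<a^-\le a^+\le\alpha_n,\quad \vartheta\in[0,1].$$
Put $x^\pm=x(a^\pm)$, $y^\pm=y(a^\pm)$, $h=a^+-a^-$ and $\tilde x=\vartheta x^++(1-\vartheta)x^-$. We claim that
$$
\|x_{j+1}-\tilde x\|^2\le\Big(1-\frac{\nu t_j\alpha_j}8\Big)\|x_j-\tilde x\|^2+\frac{66}\nu t_j\alpha_j\delta^2+2t_j\vartheta(1-\vartheta)h\langle v,y^+-y^-\rangle. \tag{3.6}
$$

Write $x,y,\alpha$ for $x_j,y_j,\alpha_j$. Put $\chi=\vartheta(1-\vartheta)$ and $\tilde y=\vartheta y^++(1-\vartheta)y^-$. Since $x^\pm=S_\gamma y^\pm$ and $S_\gamma$ is nonexpansive, two uses of (2.1) give
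$$
\|S_\gamma y-\tilde x\|^2\le\|y-\tilde y\|^2+\chi\big(\|y^+-y^-\|^2-\|x^+-x^-\|^2\big). \tag{3.7}
$$

Let $W_a=aQ+(1-a)U$ and $g=Qx-Ux$. The mapping $W_a$ is a $(1-\nu a)$-contraction, and
$$y-\tilde y=\vartheta(W_{a^+}x-W_{a^+}x^+)+(1-\vartheta)(W_{a^-}x-W_{a^-}x^-).$$
The difference of the two vectors in parentheses is $hg-(y^+-y^-)$. Using (2.1) twice more, together with $\|x-x^\pm\|^2\ge\frac12\|x\|^2-\delta^2$, we get
$$\|y-\tilde y\|^2\le\|x-\tilde x\|^2+\chi\|x^+-x^-\|^2-\nu\alpha\big(\tfrac12\|x\|^2-\delta^2\big)-\chi\|hg-(y^+-y^-)\|^2 .$$
When this is inserted in (3.7), the squared lengths of the chords cancel:
$$\|S_\gamma y-\tilde x\|^2\le\|x-\tilde x\|^2-\nu\alpha\big(\tfrac12\|x\|^2-\delta^2\big)+2\chi h\langle g,y^+-y^-\rangle .$$

We have $\|g-v\|\le2\|x\|$ and $\chi h\le\vartheta h\le\alpha$. So replacing $g$ by $v$ costs at most
$$8\alpha\|x\|\delta\le\alpha\Big(\frac\nu4\|x\|^2+\frac{64}\nu\delta^2\Big).$$
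Finally, use $\|x\|^2\ge\frac12\|x-\tilde x\|^2-\delta^2$ and
$$\|x_{j+1}-\tilde x\|^2\le\beta_j\|x-\tilde x\|^2+t_j\|S_\gamma y-\tilde x\|^2.$$
This yields (3.6).

**Step 4.** *Assertion* (b) *holds.*

Let $x_n=0$, and let $J\ge1$ be an integer. We form a grid in $[\alpha_{N-1},\alpha_n]$ from two sets of points:

- the $J+1$ equally spaced points, including both endpoints;
- the $J-1$ quantiles of orders $1/J,\dots,(J-1)/J$ of the measure that puts mass $t_j$ at $\alpha_j$ for $n\le j<N$.

The grid has at most $2J$ cells. Each cell has length at most $(\alpha_n-\alpha_{N-1})/J$, and its interior has mass at most $\Theta/J$. If $\alpha_n=\alpha_{N-1}$, the grid is a single point and we use (3.6) with $a^+=a^-$.

Let $\tilde x_j$ be the value at $\alpha_j$ of the piecewise affine interpolant of $x(\cdot)$ on this grid, and let $\tilde x_N=\tilde x_{N-1}$. Since the $\alpha_j$ are monotone,
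$$\|\tilde x_j\|\le\delta,\qquad\sum_j\|\tilde x_{j+1}-\tilde x_j\|\le4J\delta .$$

Apply (3.6) in a cell containing $\alpha_j$. Its last term vanishes if $\alpha_j$ is a grid point. Otherwise, by Lemma 2.2(b), it is at most the nonnegative number
$$\tfrac12t_jh\big(\langle v,y^+-y^-\rangle+4\delta^2\big).$$
Sum these numbers first within each cell and then over the cells. The inner products telescope, and $\langle v,y(\alpha_{N-1})\rangle\ge0$. So the total is at most
$$\frac{d}{2J^2}\,(\sigma+8J\delta^2)\le\frac{d\sigma}{J^2}+4d\delta^2 .$$

With $\pi_j=1-\nu t_j\alpha_j/8$, we have $\sum_jt_j\alpha_j\prod_{l>j}\pi_l\le8/\nu$. Lemma 2.3, applied to $e_j=\|x_j-\tilde x_j\|$, now gives
$$\|x_N\|\le2\delta+4J\delta+\frac{23}\nu\delta+\frac{\sqrt{d\sigma}}J+2\sqrt d\,\delta .$$
If $d\sigma=0$, take $J=1$. Otherwise take $J=\lceil(d\sigma)^{1/4}\delta^{-1/2}\rceil$. In both cases (3.2) follows.

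**Step 5.** *Assertion* (c) *holds.*

Write $x=x(a)$, $y=y(a)$ and $g_j=Qx_j-Ux_j$. Then
$$y_j-y=(W_ax_j-W_ax)+(\alpha_j-a)g_j .$$
By Lemma 2.2(a), $\langle v,y\rangle\ge0$ and $\|y\|\le\|v\|/\nu$. Therefore
$$\langle g_j,y_j-y\rangle\le\|v\|R+2R(R+\|y\|)\le KR .$$
From (2.2) and convexity we obtain
$$\|x_{j+1}-x\|^2\le(1-\nu at_j)\|x_j-x\|^2+2t_jhKR .$$

Suppose that $\|x\|\ge2R$. Then $\|x_j-x\|\ge\|x\|/2$ and $\|x_n-x\|^2-\|x_N-x\|^2\le6R\|x\|$. Summation gives
$$\tfrac14\nu a\Theta\|x\|^2\le6R\|x\|+2\Theta hKR .$$
Solving this quadratic inequality bounds $\|x\|$ by the last two terms of (3.3). Since $\|y\|\le\|x\|+a\|v\|$, (3.3) holds whether or not $\|x\|\ge2R$. ∎

Part (a) contains Theorem 1.1. We now derive rates from parts (b) and (c). For $0<p\le1$ and $0<\theta\le\tau\le1$, put
$$
\kappa(p,\theta,\tau)=\min\Big\{p\theta,\ \frac{2p\theta+p\tau+1-p}{4}\Big\}. \tag{3.8}
$$

**Theorem 3.2.** *Assume* (H), *$\eta_n\equiv\eta$, $\gamma_n\equiv\gamma$ and $t:=\inf t_n>0$. Let $c>0$.*

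(a) *Let $\alpha_n=cn^{-p}$ for large $n$. Suppose that $\delta(a)=O(a^\theta)$ and $\sigma(a)=O(a^\tau)$; the second condition is automatic when $\tau=\theta$. Put $\kappa=\kappa(p,\theta,\tau)$, and if $p=1$ assume that $\nu tc>\kappa$. Then $x_n$, $y_n$ and $z_n$ are within $O(n^{-\kappa})$ of $\bar x$. In particular, $p=1$ and $\tau=\theta$ give $O(n^{-3\theta/4})$.*

(b) *Let $\alpha_n=c/n$ for large $n$, and let $0<\kappa\le1$. If $\|x_n-\bar x\|=O(n^{-\kappa})$ for one starting point, then $\delta(a)=O(a^{2\kappa/3})$.*

(c) *Let $\alpha_n=c2^{-l}$ for $2^l\le n<2^{l+1}$ and large $l$. If $\delta(a)=O(a^\theta)$, $0<\theta\le1$ and $\nu tc>\theta\log2$, then $x_n$, $y_n$ and $z_n$ are within $O(n^{-\theta})$ of $\bar x$.*

*Proof.* By (3.4), in (a) and (c) it is enough to treat $x_n$.

(a) If $p<1$, take $n=N-\lceil N^p\rceil$. Then $M\ge tc$, $d=O(N^{p-1})$ and $n/N\to1$. If $p=1$, take $n=\lceil N/2\rceil$. Then $M\ge tc\log(N/n)$ and $d\le c$. In both cases the last two terms of (3.2) are $O(N^{-\kappa})$, and $\limsup(N/n)^\kappa e^{-\nu M}<1$. Apply Lemma 2.4.

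(b) For small $a$, take
$$N=\lfloor c/a\rfloor+1,\qquad n=N-\lceil N^{1-\kappa/3}\rceil,\qquad h=\alpha_n-a .$$
Then $h/a=O(a^{\kappa/3})$ and $1/(a\Theta)=O(a^{-\kappa/3})$. By (3.4) we may take $R=O(a^\kappa)$. Every term of (3.3) is then $O(a^{2\kappa/3})$.

(c) Use (3.2) with $n=2^l<N\le2^{l+1}$, so that $d=0$. The choice $N=2^{l+1}$ gives
$$\|x_{2^{l+1}}\|\le e^{-\nu tc}\|x_{2^l}\|+O(2^{-l\theta}).$$
Hence $\|x_{2^l}\|=O(2^{-l\theta})$. The same inequality (3.2) then covers the intermediate indices. ∎

The exponents in (a) and (b) are optimal, already for very simple data. Call the data *elementary* if $C=H$, $B_1=B_2=0$, $S=I$, $Q$ is a constant $u$, all $\lambda_i=1$, and all $A_i$ equal one $1$-inverse strongly monotone mapping $A$. For such data, (1.2) and (1.3) become
$$
x_{n+1}=\Phi_nx_n:=x_n+t_n\big[\alpha_n(u-x_n)-(1-\alpha_n)Ax_n\big],\qquad (1-a)Ay(a)=a(u-y(a)). \tag{3.9}
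$$

**Theorem 3.3.** *Fix $\{\beta_n\}$ with $t=\inf t_n>0$, and let $\alpha_n=cn^{-p}$ for large $n$, where $c>0$ and $0<p\le1$.*

(a) *Let $0<\theta\le\tau\le1$ and $\kappa=\kappa(p,\theta,\tau)$. Suppose that $\kappa<p\theta$ or $\tau=\theta$. Then there are elementary data in a separable Hilbert space such that $\delta(a)=O(a^\theta)$, $\sigma(a)=O(a^\tau)$ and, for every starting point,*
$$\limsup_{n\to\infty}n^\kappa\|x_n-\bar x\|>0 .$$

(b) *Let $p=1$, $0<\kappa\le1$ and $tc>\kappa$. Then there are elementary data in a separable Hilbert space such that $\|x_n-\bar x\|=O(n^{-\kappa})$ for every starting point, while*
$$\limsup_{a\to0}a^{-2\kappa/3}\delta(a)>0 .$$

*Proof.* We first construct a family of operators and then select the examples from it.

**Step 1.** *A family of forced oscillators.*

Let $H=\mathbb R\oplus\ell^2(\mathbb C)$, regarded as a real Hilbert space, and let $u=(1,0)$. Choose complex numbers $L_l\neq0$ with $R_l:=\operatorname{Re}(1/L_l)\ge2$. Choose continuous piecewise affine functions $f_l:\mathbb R\to\mathbb C$, supported in pairwise disjoint compact intervals $I_l\subset(0,\infty)$, such that the numbers
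$$\mathcal E_l=\frac1{R_l}\int|f_l'|^2$$
are summable. Define
$$s(b)=b+\sum_l\frac1{R_l}\int_{-\infty}^b|f_l'|^2 .$$
This is an increasing homeomorphism of $\mathbb R$ with $s(0)=0$. Since $|L_l|\le1/2$, the formula
$$A\big(s(b),(w_l)\big)=\big(b,\ (L_l(w_l-f_l(b)))_l\big)$$
defines a mapping $A:H\to H$. Its only zero is $0$.

We check that $A$ is $1$-inverse strongly monotone. Let $\Delta$ denote differences between two points, and put $o_l=L_l(w_l-f_l(b))$. The Cauchy–Schwarz inequality gives
$$\Delta b\,\Delta s\ge(\Delta b)^2+\sum_l\frac{|\Delta f_l|^2}{R_l}.$$
Since $\Delta w_l=\Delta o_l/L_l+\Delta f_l$ and $R_l\ge2$,
$$\operatorname{Re}\big(\overline{\Delta o_l}\,\Delta w_l\big)\ge R_l|\Delta o_l|^2-|\Delta o_l||\Delta f_l|\ge|\Delta o_l|^2-\frac{|\Delta f_l|^2}{R_l}.$$
Adding these inequalities proves the claim. Thus $\bar x=0$, $v=u$, and $\Phi_n$ is a $(1-t_n\alpha_n)$-contraction.

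Solving the second equation in (3.9), we find
$$
y(a)=\Big(s(b),\ \Big(\frac{(1-a)L_l}{(1-a)L_l+a}\,f_l(b)\Big)_l\Big),\qquad\text{where }(1-a)b=a(1-s(b)). \tag{3.10}
$$
For $a\le1/2$ we have $0<b\le2a$. The fractions in (3.10) have modulus at most $1$, because $\operatorname{Re}L_l>0$. Hence
$$
\sigma(a)\le s(2a),\qquad\delta(a)\le s(2a)+\sup_{l,\ b\le2a}|f_l(b)|. \tag{3.11}
$$

Put $\hat\alpha_n=\alpha_n/(1-\alpha_n)$ and $s_n=s(\hat\alpha_n)$. In this proof $\hat\alpha_n$ has only this meaning. Direct substitution gives
$$
\Phi_n\big(s_n,(w_l)\big)=\Big((1-t_n\alpha_n)s_n,\ \big(q_{n,l}w_l+t_n(1-\alpha_n)L_lf_l(\hat\alpha_n)\big)_l\Big), \tag{3.12}
$$
where $q_{n,l}=1-t_n\alpha_n-t_n(1-\alpha_n)L_l$.

**Step 2.** *Assertion* (a) *holds when $\kappa<p\theta$.*

We use only large indices $l$. The constants below do not depend on $l$. Put
$$n_l=4^l,\quad \ell_l=\lfloor n_l^p\rfloor,\quad N_l=n_l+\ell_l,\quad \varepsilon_l=n_l^{-p\theta},\quad\omega_l=n_l^{p\theta-\kappa},\quad L_l=\frac{1+\mathrm i\,\omega_l}{\ell_l}.$$
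Then $\omega_l\to\infty$. By (3.8) and $\tau\ge\theta$, we have $2(p\theta-\kappa)\le p\theta/2<p$. Hence $R_l=\ell_l/(1+\omega_l^2)\to\infty$.

For $n_l\le n\le N_l$ we have $\alpha_n\asymp1/\ell_l$, and so
$$|q_{n,l}-1|=O(\omega_l/\ell_l),\qquad |q_{n,l}|\ge\operatorname{Re}q_{n,l}\ge1-O(1/\ell_l).$$
For these $n$, define
$$g_n=\frac{\min\{n-n_l,\ N_l-n\}}{\ell_l},\qquad\zeta_n=\prod_{j=n_l}^n\frac{q_{j,l}}{|q_{j,l}|},\qquad f_l(\hat\alpha_n)=\varepsilon_lg_n\zeta_n .$$
Extend $f_l$ affinely between these nodes, and by zero outside $I_l=[\hat\alpha_{N_l},\hat\alpha_{n_l}]$. The intervals $I_l$ are disjoint, since $N_l\le2n_l<n_{l+1}$.

Consecutive values of $f_l$ differ by $O(\varepsilon_l\omega_l/\ell_l)$. Consecutive nodes are at least a constant times $n_l^{-p-1}$ apart. Therefore
$$\mathcal E_l=O\Big(\frac{\omega_l^2}{\ell_l}\cdot\ell_l\cdot\frac{\varepsilon_l^2\omega_l^2}{\ell_l^2}\,n_l^{p+1}\Big)=O\big(\varepsilon_l^2\omega_l^4n_l^{1-p}\big)=O(n_l^{-p\tau}).$$
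The last equality uses $4\kappa=2p\theta+p\tau+1-p$. The points of $I_l$ are comparable to $n_l^{-p}$, so $s(b)=O(b^\tau)$ and $\sup_l|f_l(b)|=O(b^\theta)$ as $b\downarrow0$. By (3.11), $\delta$ and $\sigma$ have the required orders.

For $n_l\le n\le N_l$, let $\hat x_n$ have first coordinate $s_n$, $l$th complex coordinate $w^{(n)}$, and all other coordinates zero, where
$$w^{(n_l)}=0,\qquad w^{(n+1)}=q_{n,l}w^{(n)}+t_n(1-\alpha_n)L_lf_l(\hat\alpha_n).$$
The phases $\zeta_n$ were chosen so that all contributions to $w^{(N_l)}$ have the same argument. Thus, for some $c_4>0$,
$$|w^{(N_l)}|=\varepsilon_l|L_l|\sum_{n=n_l}^{N_l-1}t_n(1-\alpha_n)g_n\prod_{j=n+1}^{N_l-1}|q_{j,l}|\ \ge\ c_4\,\varepsilon_l\omega_l=c_4\,n_l^{-\kappa}.$$
Here the products are bounded below by a positive constant, and $\sum g_n\asymp\ell_l$.

By (3.12), $\Phi_n\hat x_n$ and $\hat x_{n+1}$ differ only in the first coordinate. Consequently
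$$\sum_{n=n_l}^{N_l-1}\|\Phi_n\hat x_n-\hat x_{n+1}\|\le\sum_{n=n_l}^{N_l-1}(s_n-s_{n+1}+\alpha_ns_n)=O(n_l^{-p\tau}).$$
Also $\|\hat x_{n_l}\|=O(n_l^{-p\tau})$. The maps $\Phi_n$ are nonexpansive, so every orbit satisfies
$$\|x_{n_l}\|+\|x_{N_l}\|\ge c_4n_l^{-\kappa}-O(n_l^{-p\tau}).$$
Since $\kappa<p\theta\le p\tau$ and $N_l\le2n_l$, the assertion follows.

**Step 3.** *Assertion* (a) *holds when $\tau=\theta$ and $\kappa=p\theta$.*

Take $H=\mathbb R$ and $u=1$. Let $A$ be the inverse of $s(b)=b+\operatorname{sgn}(b)|b|^\theta$. It is nondecreasing and $1$-Lipschitz, hence $1$-inverse strongly monotone. As in Step 1, $0<y(a)\le s(2a)=O(a^\theta)$ for $a\le1/2$.

If $x_n\le s(\alpha_n/4)\le1/2$, then (3.9) gives $x_{n+1}-x_n\ge t\alpha_n/4$. Since $\sum\alpha_n=\infty$, this cannot hold for all large $n$. So $x_n>(\alpha_n/4)^\theta$ infinitely often.

**Step 4.** *Assertion* (b) *holds.*

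In Step 1, take $b_l=4^{-l}$, $L_l=b_l$ and $I_l=[b_l,(1+b_l^{\kappa/3})b_l]$ for $l\ge1$. Let $f_l$ be the symmetric real tent function on $I_l$ of height $b_l^{2\kappa/3}$. Then $\mathcal E_l=4b_l^\kappa$, so $s(b)=O(b^\kappa)$ as $b\downarrow0$.

For large $l$, let $b$ be the midpoint of $I_l$ and put $a=b/(b+1-s(b))$. Then (3.10) applies, and $a/b_l\to1$. The $l$th complex coordinate of $y(a)$ is therefore $(\frac12+o(1))b_l^{2\kappa/3}$. This gives the lower bound for $\delta$.

For the upper bound on the orbits, put $\hat x_j=(s_j,0)$. The number of large $j$ with $\hat\alpha_j\in I_l$ is $O(b_l^{\kappa/3-1})$. Hence
$$\sum_j|L_lf_l(\hat\alpha_j)|=O(b_l^\kappa).$$
For $n=\lceil N/2\rceil$, only indices $l$ with $b_l\le\hat\alpha_n$ contribute to the steps $n\le j<N$. So (3.12) gives
$$\sum_{j=n}^{N-1}\|\Phi_j\hat x_j-\hat x_{j+1}\|=O(N^{-\kappa}).$$
It follows that
$$\|x_N-\hat x_N\|\le(n/N)^{tc}\|x_n-\hat x_n\|+O(N^{-\kappa}).$$
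Lemma 2.4 and $\|\hat x_N\|=O(N^{-\kappa})$ complete the proof. ∎

**Remark 3.1.** No choice of coefficients in (1.2) improves the order in Theorem 3.2(c) uniformly over the data. Given $N$, take elementary data on $\mathbb R$ with $Ax=x/N$ and $u=x_1=N^{-\theta}$. Then $\delta(a)\le u\min\{1,aN\}\le a^\theta$. On the other hand, $x_j\in[0,u]$ and $x_{j+1}\ge(1-1/N)x_j$, so $x_N\ge N^{-\theta}/e$.

**Remark 3.2.** The exponent $\tau$ accounts for error bounds. Suppose that $\operatorname{dist}(y,\Omega)\le K\|y-Ty\|^\tau$ near $\bar x$, with $0<\tau\le1$. We have $\|y(a)-Ty(a)\|=O(a)$, and $\langle v,q-\bar x\rangle\le0$ for $q\in\Omega$. Hence $\sigma(a)=O(a^\tau)$, and Lemma 2.2(a) gives $\delta(a)=O(a^{\tau/2})$. Theorem 3.2(a) with $p=1$ and $\nu tc>\tau/2$ then yields the rate $O(n^{-\tau/2})$.

We close with the case of a single nonexpansive mapping.

**Theorem 3.4.** *Let $S:C\to C$ be nonexpansive with a fixed point, let $u,h_2\in C$, and put $\bar x=P_{\mathrm{Fix}(S)}u$. Define*
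$$h_{n+1}=\frac1n\,u+\Big(1-\frac1n\Big)Sh_n\quad(n\ge2),\qquad y(a)=au+(1-a)Sy(a).$$

(a) *If $0<\theta\le1$ and $\|y(a)-\bar x\|=O(a^\theta)$, then $\|h_n-\bar x\|=O(n^{-3\theta/4})$.*

(b) *If $0<\kappa<1$ and $\|h_n-\bar x\|=O(n^{-\kappa})$, then $\|y(a)-\bar x\|=O(a^{2\kappa/3})$.*

*In an infinite-dimensional separable Hilbert space, neither conclusion holds in general with $o$ in place of $O$, even for firmly nonexpansive $S$.*

*Proof.* In (1.2), take $A_i=B_j=0$, $Q\equiv u$, $k=\gamma_n=\beta_n=0$ and $\alpha_n=1/n$, starting at $n=2$ with $x_2=Sh_2$. Then $x_n=Sh_n$ and $y_n=h_{n+1}$. Assertions (a) and (b) follow from Theorem 3.2 with $\nu=t=c=1$.

When $\beta_n=0$, (3.9) is the same iteration for the firmly nonexpansive mapping $I-A$. The last assertion therefore follows from Theorem 3.3. ∎
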